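# Coalescence from Pseudo-Small Sets

Claude

*Autonomous unpublished manuscript*

A pseudo-small set lets a Markov chain be coupled from two starting points at a time. We ask how quickly it lets all starting points coalesce, when the chain is driven by the best possible i.i.d. one-step random maps. If a state space of $N$ points is $(1,\epsilon)$-pseudo-small, with $0<\epsilon<1$ fixed, we show that the worst-case mean coalescence time is $(1+o(1))\,\epsilon^{-1}\log^*N$. On an uncountable space, coalescence can be impossible under the same condition. We then suppose only that each pair of states has a faithful coupling which meets within $m$ steps with probability at least $\epsilon$. For fixed even $m\ge4$ and fixed $\epsilon>0$ we obtain mean coalescence time $\exp(O((\log N)^{1-2/m}))$, with a lower bound of the same form when $\epsilon\le1/(6m)$. The upper bounds extend, up to constants, to subsets which are reached with uniformly positive probability at a fixed time.

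Keywords. Pseudo-small set, coalescence, faithful coupling, coupling from the past, iterated logarithm.

## 1. Introduction.

Coupling from the past (Propp and Wilson, 1996) represents a Markov chain as a composition of i.i.d. random maps, and waits for the composition to become constant. When the whole state space is *small* in one step, so that $P(x,\cdot)\ge\epsilon\nu(\cdot)$ for all $x$, suitable maps are easy to find. With probability $\epsilon$ we send every state to a single draw from $\nu$ (Murdoch and Green, 1998), and the mean waiting time is at most $1/\epsilon$.

Roberts and Rosenthal (1996, 2001) studied *pseudo-small* sets, where the common component of $P^{n_0}(x,\cdot)$ and $P^{n_0}(y,\cdot)$ may depend on the pair $(x,y)$. They observed that such sets serve just as well for pairwise coupling, but give no direct construction of coalescence. They also proved that, under standard assumptions, a pseudo-small set is small for some larger $n_0$. That leads to coalescence if we may draw $n_0$ steps as one block (cf. Foss and Tweedie, 1998). It does not say what can be done one step at a time. We therefore ask: *how quickly can a chain with a pseudo-small state space be made to coalesce?*

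Suppose first that there are $N$ states and the space is $(1,\epsilon)$-pseudo-small, with $0<\epsilon<1$ fixed. We show that the worst case over such chains, using the best maps for each, is

$$(1+o(1))\ \frac{\log^*N}{\epsilon}\,,$$

where $\log^*$ is the iterated logarithm. Replacing "small" by "pseudo-small" thus costs a factor of $\log^*N$. This factor is unbounded, and the same construction gives a chain on a compact $(1,\epsilon)$-pseudo-small space which never coalesces.

For $n_0=m>1$ we require the pairwise couplings to be *faithful* (Rosenthal, 1997), so that they too run one step at a time. Without this requirement the coalescence time can be a power of $N$ for a simple reason (Example #1). With it, we show that the time is $N^{o(1)}$ for every fixed $m$ and $\epsilon$. For even $m\ge4$ and $0<\epsilon\le1/(6m)$, the worst case is

$$\exp\left(\Theta\big((\log N)^{1-2/m}\big)\right).$$

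The exponent arises because one well-chosen partition of the state space can organise *two* consecutive steps of all the pairwise couplings. For $m=2$ and for odd $m\ge3$ our bounds do not match.

Grimmett and Holmes (2021, 2025) study which representations of a finite chain coalesce, without seeking the fastest. Kumar and Ramesh (2001) separate pairwise Markovian coupling from mixing, which is a different gap from the one measured here. The closest quantitative work that we know concerns a single step. Arbitrarily many distributions on a finite set can be coupled while losing only a factor of two for each pair (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). For a $(1,\epsilon)$-pseudo-small space this gives coalescence time $O(\epsilon^{-1}\log N)$. For a general metric cost the loss is a factor $O(\log N)$ (Charikar, 2002; Li and Anantharam, 2019), which says nothing when pairwise couplings fail with a fixed positive probability.

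We borrow several ideas. The shared proposals in Section 3 come from the rejection coupler of Murdoch and Green (1998). Section 5 finds clusters by running a random walk until it stops spreading quickly, in the spirit of Arora, Barak and Steurer (2015). Section 6 uses the quotient of a hypercube by a linear code, as Khot and Naor (2006) did to show that transportation metrics embed badly into $L^1$.

Section 2 contains definitions and two standard lemmas. Sections 3 and 4 prove the upper and lower bounds for one-step pseudo-smallness, and Sections 5 and 6 do the same for $m$ steps. Section 7 treats proper subsets and lists what remains open. An Appendix describes the gluing of pairwise couplings used in Section 5.

## 2. Definitions.

Let $P(x,\cdot)$ be transition probabilities on a state space $\mathcal X$. Except where stated, $\mathcal X$ is finite with $N\ge2$ points. Logarithms are natural. We set $t_0=1$ and $t_{j+1}=2^{t_j}$, and write $\log^*N=\min\{j:\ t_j\ge N\}$.

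**Definition.** A subset $C\subseteq\mathcal X$ is *$(n_0,\epsilon)$-pseudo-small* if, for all $x,y\in C$, some probability measure $\nu_{xy}$ satisfies both $P^{n_0}(x,\cdot)\ge\epsilon\nu_{xy}(\cdot)$ and $P^{n_0}(y,\cdot)\ge\epsilon\nu_{xy}(\cdot)$.

A coupling of copies of the chain is *faithful* if each copy moves according to $P$ conditionally on the joint past. Let $s_j(x,y)$ be the largest probability that faithfully coupled copies from $x$ and $y$ agree at time $j$. By backward induction,

$$s_0(x,y)=\mathbf 1_{x=y}\,,\qquad s_{j+1}(x,y)=\max\ \mathbf E\,s_j(X,Y)\,,\tag{1}$$

where the maximum is over couplings of $X\sim P(x,\cdot)$ and $Y\sim P(y,\cdot)$. The function $s_j$ is symmetric, equals $1$ on the diagonal, and is non-decreasing in $j$.

**Definition.** A subset $C\subseteq\mathcal X$ is *faithfully $(m,\epsilon)$-pseudo-small* if $s_m(x,y)\ge\epsilon$ for all $x,y\in C$.

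Such a set is $(m,\epsilon)$-pseudo-small, and for $m=1$ the two notions coincide.

**Definition.** An *update rule* for $P$ is a random map $F:\mathcal X\to\mathcal X$ with $F(x)\sim P(x,\cdot)$ for every $x$. Its *coalescence time* $T$ is the least $n$ for which $F_n\circ\cdots\circ F_1$ is constant, where $F_1,F_2,\ldots$ are independent copies of $F$.

(On a general space, $F(x)$ is required to be jointly measurable in $x$ and the underlying randomness.) The time $T$ has the same law as the backward time in coupling from the past. We write $\tau(P)$ for the infimum of $\mathbf E\,T$ over all update rules. Our object of study is

$$\tau_{m,\epsilon}(N)=\sup\big\{\tau(P):\ |\mathcal X|\le N,\ \ \mathcal X\text{ is faithfully }(m,\epsilon)\text{-pseudo-small}\big\}.$$

**Example #1: The role of faithfulness.**

Let $\mathcal X$ be the projective plane over the field of $q$ elements, so that $N=q^2+q+1$. Let $P(x,\cdot)$ be uniform on the line orthogonal to $x$. Any two lines meet, so $P^2(x,\{y\})\ge(q+1)^{-2}$ and $\mathcal X$ is $(2,\frac34)$-pseudo-small, indeed small. But distinct lines share only one point. Two distinct copies therefore meet in a given step with probability at most $1/(q+1)$, and $\tau(P)>\sqrt N$.

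We shall use two standard lemmas. For the first, see Angel and Spinka (2019, Section 2.2).

**Lemma 1.** *Given distributions $\mu_i$ on a finite set, there are jointly defined $Z_i\sim\mu_i$ such that $\mathbf P(Z_i=Z_k=a)\ge\frac12\min[\mu_i(a),\mu_k(a)]$ for all $i,k,a$.*

**Proof.** Take independent standard exponentials $E_a$, and let $Z_i$ minimise $E_a/\mu_i(a)$. If $\mu_i(a)$ and $\mu_k(a)$ are positive, then the probability in question is the reciprocal of $\sum_b\max[\mu_i(b)/\mu_i(a),\ \mu_k(b)/\mu_k(a)]$. This sum is at most $2/\min[\mu_i(a),\mu_k(a)]$. ∎

Applied to the rows of $P$, Lemma 1 gives an update rule $F^*$ with

$$\mathbf P\big(F^*(x)=F^*(y)\big)\ \ge\ \tfrac12\,s_1(x,y)\,,\qquad x,y\in\mathcal X\,.\tag{2}$$

**Lemma 2.** *If an update rule merges each pair of states within $\ell$ steps with probability at least $p$, then it merges any $k$ states in mean time at most $2\ell(1+\log k)/p$.*

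**Proof.** The probability of not having merged after $\ell n$ steps is at most $\min[1,\ k^2(1-p)^n]$. Sum over $n\ge0$. ∎

We shall also use the fact that a mixture of update rules is an update rule.

## 3. Coalescence from one-step pseudo-smallness.

The idea is that one update can reduce $k$ occupied states to $O(\log k)$.

**Proposition 3.** *Let $\mathcal X$ be $(1,\epsilon)$-pseudo-small, where $0<\epsilon<1$. Let $K\ge2$ be an integer with $\epsilon K\ge2(1+\log K)$. Then*

$$\tau(P)\ \le\ \frac1\epsilon\left[\frac{\log^*N}{(1-1/K)^2}+4K(1+\log K)\right].$$

**Proof.** Fix $z\in\mathcal X$, and define an update rule $G$ as follows. Toss one coin, with probability $\epsilon$ of heads. On tails, each $x$ moves according to $(P(x,\cdot)-\epsilon\nu_{xz})/(1-\epsilon)$. On heads, draw one i.i.d. sequence $Y_1,Y_2,\ldots$ from $P(z,\cdot)$. State $x$ accepts $Y_i$ with probability $\epsilon\nu_{xz}(\{Y_i\})/P(z,\{Y_i\})$, independently over $i$, and moves to the first proposal it accepts. Each proposal is accepted with overall probability $\epsilon$, and the accepted value has law $\nu_{xz}$. Hence $G(x)\sim P(x,\cdot)$.

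Suppose that at most $k=Kt_{j+1}$ states are occupied. We have $2\log k\le2t_j(1+\log K)\le\epsilon Kt_j$. Given heads, the probability that some occupied state rejects the first $Kt_j$ proposals is therefore at most $ke^{-\epsilon Kt_j}\le1/K$. If none does, then at most $Kt_j$ states are occupied after the update.

Now use $G$ with probability $1-1/K$, and $F^*$ otherwise. The number of occupied states never increases. It falls from $Kt_{j+1}$ to $Kt_j$ in mean time at most $\epsilon^{-1}(1-1/K)^{-2}$, and after $\log^*N$ such stages it is at most $K$. By (2), each pair merges in one step with probability at least $\epsilon/(2K)$. Lemma 2 bounds the remaining time. ∎

## 4. The iterated logarithm is necessary.

An update rule may try to steer the occupied states into a set which is easy to collapse next time. We prevent this with a tower of alphabets in which *every* large set is hard to collapse.

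Let $h_1$ be a large integer, and put

$$g_j=2h_j^{h_j}\,,\qquad h_{j+1}=g_j^{\,h_j+2}\,,\qquad j\ge1\,.$$

Let $\mathcal A_j$ be a set with $h_{j+1}^6$ elements.

**Lemma 4.** *If $h_1$ is large enough, then for each $j$ there are sets $B(a)\subseteq\mathcal A_j$, indexed by $a\in\mathcal A_{j+1}$, with the following properties.*

*(i) Each $B(a)$ has at least $(1-2/h_j)|\mathcal A_j|$ elements.*

*(ii) For each $S\subseteq\mathcal A_{j+1}$ with $|S|\ge g_j^2$, some $U\subseteq\mathcal A_j$ with $|U|\le h_jh_{j+1}^3$ meets every $Z\subseteq\mathcal A_j$ satisfying*

$$|Z|\le h_j\qquad\text{and}\qquad\#\{a\in S:\ B(a)\cap Z=\emptyset\}<|S|/g_j\,.\tag{3}$$

**Proof.** Write $h=h_j$, $g=g_j$, $H=h_{j+1}$ and $D=H^3$. For large $h$ we have $g\le H^{1/3}$, and

$$\log|\mathcal A_{j+1}|\le7H^2\log H\le\frac{D}{16g}\,,\qquad h\log|\mathcal A_j|=6h(h+2)\log g\le\frac g{16}\,.\tag{4}$$

Form the sets $B(a)$ by omitting each element independently with probability $1/h$. By Chernoff's bound, (i) fails with probability at most $|\mathcal A_{j+1}|\exp(-H^6/(3h))<\frac12$.

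Fix $S$ of size $k\ge g^2$, and disjoint non-empty sets $Z_1,\ldots,Z_D$ of size at most $h$. The $kD$ events $\{B(a)\cap Z_i=\emptyset\}$, for $a\in S$ and $i\le D$, are independent. Each has probability at least $h^{-h}=2/g$. So the probability that fewer than $kD/g$ of them occur is at most $\exp(-kD/(4g))$. By (4), the number of choices of $S$ and the $Z_i$ is at most

$$|\mathcal A_{j+1}|^k\,|\mathcal A_j|^{hD}\ \le\ \exp(kD/(8g))\,.$$

Since $\sum_{k\ge1}\exp(-kD/(8g))<\frac12$, we can choose the $B(a)$ so that (i) holds and no such $S$ admits $D$ disjoint sets satisfying (3). (The empty set does not satisfy (3).) Take $U$ to be the union of a maximal disjoint family of sets satisfying (3). ∎

**Example #2: A tower of alphabets.**

Given $0<\epsilon<p<1$, choose $h_1$ so large that Lemma 4 applies and $p\prod_j(1-4/h_j)\ge\epsilon$. For $2\le L\le\infty$, let $\mathcal X_L=\prod_{j=1}^L\mathcal A_j$. Under $Q(x,\cdot)$ let the coordinates be independent, with coordinate $j<L$ uniform on $B(x_{j+1})$. If $L$ is finite, let coordinate $L$ be uniform on $\mathcal A_L$. Set

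$$P(x,\cdot)=(1-p)\,\delta_x(\cdot)+p\,Q(x,\cdot)\,.$$

By Lemma 4(i), the $j$th marginals of $Q(x,\cdot)$ and $Q(y,\cdot)$ have a common component of mass at least $1-4/h_j$. Taking the product of these components shows that $\mathcal X_L$ is $(1,\epsilon)$-pseudo-small.

For $1\le j<L$, call a set of states *$(j,i)$-spread* if it has exactly $h_{j+1}/g_j^{\,i}$ elements, and their $(j+1)$st coordinates are distinct.

**Lemma 5.** *Let $F$ be any update rule for Example #2. Let $S$ be $(j,i)$-spread, with $j\ge2$ and $0\le i\le h_j$. Let $E$ be the event that $F$ fixes fewer than $|S|/g_j$ points of $S$. Then:*

*(a) $\mathbf P(E)\le p/(1-1/g_j)$;*

*(b) outside $E$, the image $F(S)$ contains a $(j,i+1)$-spread set;*

*(c) the probability that $E$ occurs and $F(S)$ contains no $(j-1,0)$-spread set is at most $1/h_j$.*

**Proof.** The mean number of points of $S$ which move is at most $p|S|$, so (a) is Markov's inequality. For (b), use the fixed points.

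For (c), apply Lemma 4(ii) to the $(j+1)$st coordinates of $S$, of which there are at least $g_j^2$. This gives a set $U$ which does not depend on $F$. Let

$$Z=\{F(x)_j:\ x\in S,\ F(x)\ne x\}\,.$$

Almost surely, each $x\in S$ which moves has $F(x)_j\in B(x_{j+1})$. Hence the second condition in (3) holds on $E$. If $F(S)$ contains no $(j-1,0)$-spread set, then $|Z|<h_j$, and so $Z$ meets $U$. This has probability at most

$$|S|\cdot\frac{2|U|}{|\mathcal A_j|}\ \le\ \frac{2h_j}{h_{j+1}^2}\ \le\ \frac1{h_j}\,.\qquad∎$$

We can now answer the one-step question.

**Theorem 6.** *For each fixed $0<\epsilon<1$,*

$$\lim_{N\to\infty}\ \frac{\tau_{1,\epsilon}(N)}{\log^*N}\ =\ \frac1\epsilon\,.$$

**Proof.** The upper bound follows from Proposition 3, by letting $N\to\infty$ and then $K\to\infty$.

For the lower bound, fix $p\in(\epsilon,1)$ and $\delta\in(0,1)$, and take Example #2 with $L$ large and finite. Put $n=\lfloor(1-\delta)L/p\rfloor$ and $J=\lceil\sqrt L\,\rceil$. Since $h_{j+1}\ge h_j^2$, we have $n/h_J\to0$ as $L\to\infty$.

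Let $F$ be any update rule. Start with an $(L-1,0)$-spread set. After each update, replace the current set by a spread subset of its image, using (b) outside $E$ and (c) on $E$. Stop if the exceptional event in (c) occurs, or if the level $j$ falls below $J$. Before time $n$ we always have $i\le n\le h_J$, so Lemma 5 applies conditionally on the past.

The probability of stopping by time $n$ for the first reason is at most $n/h_J$. The second reason requires $L-J$ descents. By (a), the number of descents is stochastically dominated by a binomial variable with parameters $n$ and $p/(1-1/g_J)$, whose mean is $(1-\delta+o(1))L$. So both probabilities tend to $0$, uniformly in $F$. If we have not stopped, then at least two states are occupied. Hence $\tau(P)\ge(1-\delta-o(1))L/p$.

It remains to count states. For large $h_1$ we have $h_{j+1}\le2^{h_j^3}$, and so $h_{j+1}^4\le2^{h_j^4}$. Thus $\log^*h_j\le j+O(1)$. Also $|\mathcal X_L|\le h_{L+1}^{6L}\le h_{L+2}$. Given $N$, we may therefore take $L=\log^*N-O(1)$ and have $|\mathcal X_L|\le N$. Finally, let $\delta\downarrow0$ and $p\downarrow\epsilon$. ∎

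**Theorem 7.** *For each $0<\epsilon<1$ there is a Feller chain on a compact metric space, whose whole state space is $(1,\epsilon)$-pseudo-small, and for which every update rule has $T=\infty$ almost surely.*

**Proof.** Take Example #2 with $L=\infty$ and the product topology. The kernel maps functions of finitely many coordinates to functions of finitely many coordinates, so it is Feller. Fix $n$, and take $J\ge2$ with $h_J\ge n$. Follow a $(J+n,0)$-spread set as in the last proof. Its level cannot fall below $J$ in $n$ steps, so it collapses to a point by time $n$ with probability at most $n/h_J$. Letting $J\to\infty$ shows that $\{T\le n\}$ lies in a null set. ∎

**Remark.** This chain has a stationary distribution by compactness, and is uniformly ergodic by Proposition 1 of Roberts and Rosenthal (2001). Theorem 7 concerns one-step maps only, and does not rule out constructions which draw a block of steps at once.

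## 5. Coalescence from multi-step pseudo-smallness.

Let $q_i(x,y)$ be a coupling of $P(x,\cdot)$ and $P(y,\cdot)$ which attains $s_i(x,y)$ in (1), chosen symmetrically in $x$ and $y$. For a horizon $j\ge1$, write $\mathbf P_x$ for the law of a path $\omega=(\omega(0),\ldots,\omega(j))$ of the chain from $x$.

The Appendix defines what it means for one copy to *follow* the path of another, and verifies two facts. First, if $\omega\sim\mathbf P_x$ and a copy from $y$ follows it, then the two paths form an optimal faithful coupling, whose law does not depend on which copy leads. Second, suppose that copies are arranged in a rooted forest, with independent roots and each other copy following its parent. Then each copy is a Markov chain with kernel $P$, and any two of them satisfy

$$\mathbf P\big(\omega(j)=\omega'(j)\big)\ \le\ \mathbf E\,s_{j-1}\big(\omega(1),\omega'(1)\big)\,.\tag{5}$$

We begin by letting all states follow a single leader. Let $F^{\rm ind}$ be the update rule under which different states move independently.

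**Lemma 8.** *Let $\mathcal X$ be faithfully $(m,\epsilon)$-pseudo-small. There is an update rule $H$ such that, from any two states, $m$ updates by $F^{\rm ind}$ followed by one update by $H$ lead to a pair with $s_{m-1}\ge\epsilon^4/2$, with probability at least $\epsilon^4/2$.*

**Proof.** Take horizon $m$. Run a leader from a fixed state, and let a copy from each $v$ follow it. Let $H(v)$ be the position of that copy at time $1$. Let $u_v$ be the conditional probability, given the leader's path, that it agrees with the leader at time $m$. Then $\mathbf E\,u_v\ge\epsilon$.

Put $\phi(v,w)=\mathbf E\,s_{m-1}(H(v),H(w))$. The followers are conditionally independent given the leader, so (5) gives $\phi(v,w)\ge\mathbf E\,u_vu_w$. This also holds on the diagonal, where $\phi=1$. For any probability measure $\nu$ we thus have

$$(\nu\times\nu)(\phi)\ \ge\ \mathbf E\Big(\sum_v\nu(v)u_v\Big)^2\ \ge\ \epsilon^2\,.$$

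The joint law at time $m$ of independent copies from $x$ and $y$ dominates $\epsilon^2\,\nu_{xy}\times\nu_{xy}$, so their mean value of $\phi$ is at least $\epsilon^4$. Under $F^{\rm ind}$ the copies instead stay together once they meet, which can only increase this mean. Since $s_{m-1}\le1$, the result follows. ∎

We cannot simply repeat this step, because the next map is independent of the last and does not know where the leader has gone. Instead we partition the space, and give each cell its own leader.

**Lemma 9.** *Let $j\ge1$, let $0<\delta\le\frac12$, let $n\ge2$ be even, and put $\theta=\delta^{3n}$. Let $\rho$ be a symmetric probability measure on $\mathcal X\times\mathcal X$ with $\rho(s_j)\ge\delta$. Then there are a map $c:\mathcal X\to\mathcal X$, an update rule $F$, and jointly defined random variables $u_v\in[0,1]$ for $v\in\mathcal X$, such that:*

*(a) $\mathbf E\,s_{j-1}(F(v),F(w))\ge\mathbf E\,u_vu_w$ whenever $c(v)=c(w)$;*

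*(b) the set $\mathcal G=\{(v,w):\ c(v)=c(w),\ \mathbf E\,u_vu_w\ge\theta^3\}$ satisfies $\rho(\mathcal G)\ge\theta^2N^{-1/n}/8$.*

**Proof.** Let $\mu$ be the marginal of $\rho$, and let $R(v,w)=\rho(v,w)/\mu(v)$, a reversible kernel on the support of $\mu$. Let $V_0,\ldots,V_n$ be a stationary $R$-chain. Given these states, draw $\omega_n\sim\mathbf P_{V_n}$ with horizon $j$. For $i=n-1,\ldots,0$, let $\omega_i$ start at $V_i$ and follow $\omega_{i+1}$.

The sequence $\omega_n,\ldots,\omega_0$ is a stationary reversible Markov chain on paths. Multiply its transition probabilities by the indicator that the two paths have the same endpoint, and call the resulting self-adjoint operator $A$. Let $S$ be the event that all $n+1$ endpoints agree. Since $n$ is even, Jensen's inequality for the spectral measure of $A$ gives

$$\mathbf P(S)=\langle1,A^n1\rangle\ \ge\ \langle1,A1\rangle^n=\rho(s_j)^n\ \ge\ \delta^n\,.$$

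Wherever the conditioning events have positive probability, define

$$U_k(v,\omega)=\mathbf P\big(\omega_{n-k}(j)=\omega_n(j)\ \big|\ V_{n-k}=v,\ \omega_n=\omega\big)\,,$$

$$g_k(v,w,z)=\sum_\omega\mathbf P_z(\omega)\,U_k(v,\omega)\,U_{k-1}(w,\omega)\,.$$

Put $Y_i=U_{n-i}(V_i,\omega_n)$, so that $Y_n=1$. For $i<n$ put

$$G_i=g_{n-i}(V_i,V_{i+1},V_n)=\mathbf E(Y_iY_{i+1}\mid V_0,\ldots,V_n)\,.$$

For $0\le i<n$, each of the events

$$S\cap\{Y_i<\theta\}\,,\qquad\{Y_iY_{i+1}\ge\theta^2,\ G_i<\theta^3\}\,,\qquad\{R^n(V_0,V_n)<\theta/N\}$$

has probability at most $\theta$. For the first this follows from the definition of $Y_i$, for the second from the conditional Markov inequality, and for the third by summing over the values of $V_n$. Hence, with probability at least $\delta^n-(2n+1)\theta\ge n\theta$, we have $G_i\ge\theta^3$ for all $i<n$ and also

$$\prod_{i=0}^{n-1}\frac{R^{n-i}(V_i,V_n)}{R^{n-i-1}(V_{i+1},V_n)}\ =\ R^n(V_0,V_n)\ \ge\ \theta/N\,.$$

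In that case some factor is at least $\lambda=\theta N^{-1/n}$. So for some fixed $k\in\{1,\ldots,n\}$, the triple $(V_{n-k},V_{n-k+1},V_n)$ lies with probability at least $\theta$ in

$$\mathcal W=\{(v,w,z):\ R^k(v,z)\ge\lambda R^{k-1}(w,z)>0,\ \ g_k(v,w,z)\ge\theta^3\}\,.$$

Writing $M(v,w,z)=\min[R^k(v,z),R^{k-1}(w,z)]$, we conclude that

$$\sum_{(v,w,z)\in\mathcal W}\rho(v,w)\,M(v,w,z)\ \ge\ \lambda\theta\,.\tag{6}$$

We next choose the partition. For $v$ in the support of $\mu$, choose $k_v$ independently and uniformly from $\{k-1,k\}$. Given these, choose the $c(v)\sim R^{k_v}(v,\cdot)$ jointly by Lemma 1. For other $v$, set $k_v=0$ and $c(v)=v$. Let $\xi_z\sim\mathbf P_z$, for $z\in\mathcal X$, be independent leader paths, and put $u_v=U_{k_v}(v,\xi_{c(v)})$, with $U_0=1$. The expectation in the definition of $\mathcal G$ is over the leader paths only.

Let $(v,w,z)\in\mathcal W$. If $v\ne w$, then with probability at least $M(v,w,z)/8$ we have $k_v=k$, $k_w=k-1$ and $c(v)=c(w)=z$. In that case $\mathbf E\,u_vu_w=g_k(v,w,z)\ge\theta^3$. If $v=w$, then the inequality $2ab\le a^2+b^2$ shows that one of the two values of $k_v$, together with $c(v)=z$, gives $\mathbf E\,u_v^2\ge\theta^3$. This has probability at least $M(v,v,z)/2$. By (6), the mean of $\rho(\mathcal G)$ is at least $\lambda\theta/8$. Fix values of the $k_v$ and $c(v)$ for which (b) holds.

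Finally we define $F$. Independently for each $v$, draw an $R$-path of length $k_v$ from $v$, conditioned to end at $c(v)$. Start a new copy of the chain at each of its vertices except the last, where we use $\xi_{c(v)}$. Let each new copy follow the next one along the path. Let $F(v)$ be the position at time $1$ of the first copy on this path. Given the $R$-paths, the copies form a forest, so $F$ is an update rule.

Given only the leader paths, the first copies for different $v$ are independent, and the one for $v$ ends at $\xi_{c(v)}(j)$ with probability $u_v$. Thus (5) gives (a) when $v\ne w$. When $v=w$, the left side of (a) is $1$. ∎

The same partition also handles the step which leads *into* it.

**Lemma 10.** *Let $j,\delta,n$ be as in Lemma 9, and put $\kappa=\delta^{36n}N^{-2/n}$. There is a list of at most $1+2\kappa^{-1}\log N$ pairs $(G,F)$ of independent update rules with the following property. Whenever $s_{j+1}(x,y)\ge\delta$, some pair in the list satisfies*

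$$\mathbf P\Big(s_{j-1}\big(F(G(x)),F(G(y))\big)\ge\delta^{19n}\Big)\ \ge\ \kappa\,.\tag{7}$$

**Proof.** If $x=y$ then any rules satisfy (7). Let $\mathcal E$ be a non-empty symmetric set of pairs with $x\ne y$ and $s_{j+1}(x,y)\ge\delta$. It suffices to find one pair of rules which satisfies (7) on a fraction $\kappa$ of $\mathcal E$. We can then remove all pairs for which (7) holds, and repeat.

Let $\rho$ be the average of $q_{j+1}(x,y)$ over $\mathcal E$. It is symmetric and $\rho(s_j)\ge\delta$, so Lemma 9 supplies $c$, $F$, the $u_v$ and $\mathcal G$. Write $p_z(x)=P(x,c^{-1}(z))$. To define $G$, first choose a cell for every $x$, with law $p_{\cdot}(x)$, jointly by Lemma 1. Then let the states move independently, each according to $P$ conditioned on its chosen cell.

Fix $(x,y)\in\mathcal E$. Restrict $q_{j+1}(x,y)$ to the pairs of $\mathcal G$ lying in cell $z$. Write this restriction as $a_z\gamma_z$, where $\gamma_z$ is a probability measure with marginals $\alpha_z$ and $\beta_z$. We omit cells with $a_z=0$, and put $a=\sum_za_z$. Both states choose cell $z$ with probability at least $\frac12\min[p_z(x),p_z(y)]$. Hence

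$$\mathcal L\big(G(x),G(y)\big)\ \ge\ \sum_z\frac{a_z^2}{2\max[p_z(x),p_z(y)]}\ \alpha_z\times\beta_z\,.$$

By the Cauchy–Schwarz inequality, the right side has mass at least $a^2/4$.

Let $W=\sum_{v,w}\gamma_z(v,w)u_vu_w$, so that $\mathbf E\,W\ge\theta^3$. Both $\sum_v\alpha_z(v)u_v$ and $\sum_w\beta_z(w)u_w$ are at least $W$. So Lemma 9(a) gives

$$\sum_{v,w}\alpha_z(v)\beta_z(w)\ \mathbf E\,s_{j-1}(F(v),F(w))\ \ge\ \mathbf E\,W^2\ \ge\ \theta^6\,.$$

From $\alpha_z\times\beta_z$, the rule $F$ therefore leads to $s_{j-1}\ge\theta^6/2\ge\delta^{19n}$ with probability at least $\theta^6/2$. Thus the left side of (7) is at least $a^2\theta^6/8$.

The average of $a$ over $\mathcal E$ is $\rho(\mathcal G)$. By Jensen's inequality and Lemma 9(b), the left side of (7) has average at least $\theta^{10}N^{-2/n}/512\ge2\kappa$. It is therefore at least $\kappa$ on a fraction $\kappa$ of $\mathcal E$. ∎

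**Theorem 11.** *For each even $m\ge4$ and each $0<\epsilon\le1$, there is $c_2<\infty$ such that*

$$\tau_{m,\epsilon}(N)\ \le\ \exp\big(c_2(\log N)^{1-2/m}\big)\,,\qquad N\ge2\,.$$

*Also $\tau_{2,\epsilon}(N)=O(\epsilon^{-8}\log N)$. In particular, $\tau_{m,\epsilon}(N)\le N^{o(1)}$ for every fixed $m\ge1$ and $\epsilon>0$.*

**Proof.** Write $m=2L+2$, and let $n$ be the least even integer with $n\ge(\log N)^{1/(L+1)}$. Put $\delta_0=\epsilon^4/2$ and $\delta_{i+1}=\delta_i^{19n}$. For $0\le i<L$, apply Lemma 10 with $j=m-2-2i$ and $\delta=\delta_i$, and let $\kappa_i$ be the resulting value of $\kappa$. Collect all rules in these lists, together with $F^{\rm ind}$, $H$ and $F^*$. Let $K$ be the number of rules collected, and use their uniform mixture.

Consider any two states. Lemma 8 takes them to a pair with $s_{m-1}\ge\delta_0$. The $L$ lists in turn take them to a pair with $s_1\ge\delta_L$, and then $F^*$ can merge them. At each step, the rule we need is selected with conditional probability at least $1/K$. So the pair merges within $2m$ steps with probability at least

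$$p\ =\ K^{-2m}\ \delta_0\ \kappa_0\cdots\kappa_{L-1}\ \delta_L/2\,.$$

If $L=0$, then $K=3$ and $p$ is a constant multiple of $\epsilon^8$. If $L\ge1$, then with constants depending on $m$ and $\epsilon$, as $N\to\infty$,

$$\log(1/p)=O\big(n^L+n^{-1}\log N+\log\log N\big)=O\big((\log N)^{L/(L+1)}\big)\,.$$

Since $L/(L+1)=1-2/m$, Lemma 2 gives both bounds. The last claim holds because $\tau_{m,\epsilon}$ is non-decreasing in $m$. ∎

## 6. Sharpness of the exponent.

We now build a chain which alternates two operations on binary vectors. The first shrinks the difference between two vectors, and records the result only modulo a code. The second lifts the result back to a vector. A pairwise coupling can choose two lifts which are close together. An update rule must choose one lift for every coset at once, and we shall see that this nearly always separates the pair.

Fix $m=2L+2\ge4$, let $d$ be large, and put

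$$r=2d^{1/(L+1)}\,,\qquad b=\lfloor d/100\rfloor\,,\qquad\eta=\exp\big(-d/(1000r)\big)\,.$$

Note that $r\to\infty$, and $\eta=2^{-o(d)}$. Let $V=\mathbf F_2^d$, with Hamming weight $|\cdot|$. By Hoeffding's inequality, a uniform vector has weight at most $d/3$ with probability at most $e^{-d/18}\le2^{-d/13}$. The image of a random linear map from $\mathbf F_2^b$ therefore provides a subspace $\mathcal C\subseteq V$ of dimension $b$, all of whose non-zero vectors have weight greater than $d/3$.

Write $\|v\|$ for the least weight in the coset $v+\mathcal C$. A *section* is a map $\sigma:V/\mathcal C\to V$ which picks one element from each coset.

We need the small-set expansion theorem for the cube (O'Donnell, 2014, Section 9.5). It states that if $a$ is uniform on $\mathcal A\subseteq V$, and $e$ is independent of $a$ with i.i.d. Bernoulli$(p)$ coordinates, where $p\le\frac12$, then

$$\mathbf P(a+e\in\mathcal A)\ \le\ \big(2^{-d}|\mathcal A|\big)^{p/(1-p)}\,.\tag{8}$$

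**Example #3: Contracting and lifting.**

Let $\Omega$ be a set of $2^{2d}$ *keys*, and $\Sigma$ a set of $2^b$ *seeds*. The state space $\mathcal X$ is the disjoint union of $m$ layers. These are copies $A_0,\ldots,A_L$ of $V\times\Omega$, copies $B_1,\ldots,B_L$ of $V/\mathcal C$, and $Z=\{0,1,*\}^d$. Thus $|\mathcal X|\le m2^{3d}$.

The transitions use vectors $w_{i,s}\in V$, for $i\in\Omega\sqcup\mathcal X$ and $s\in\Sigma$. They also use $d\times d$ binary matrices $M_{\omega,s}$, for $\omega\in\Omega$ and $s\in\Sigma$, each with at most $d/24$ non-zero rows. These are fixed in Lemma 12 below. Put

$$\phi_{\omega,s}(y)=w_{\omega,s}+M_{\omega,s}\,y+\mathcal C\ \in\ V/\mathcal C\,.$$

From a state $x$, the chain *restarts* with probability $1/m$, or with probability $1$ if $x\in Z$. It then moves to $(w_{x,s},\omega)\in A_0$, with $s$ and $\omega$ independent and uniform. Otherwise it *advances*, as follows.

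1. From $(y,\omega)\in A_{j-1}$, where $1\le j\le L$, it moves to $\phi_{\omega,s}(y)\in B_j$, with $s$ uniform.
2. From a coset in $B_j$ it moves to $(y,\omega)\in A_j$, with $y$ uniform in that coset and $\omega$ an independent uniform key.
3. From $(y,\omega)\in A_L$ it moves to $Z$. Each coordinate of $y$ is kept independently with probability $1/r$, and is otherwise replaced by $*$.

For a section $\sigma$ and a key $\omega$, define

$$\beta(\sigma,\omega)=\max_{|y-y'|>d/4}\ \frac1{|\Sigma|}\ \#\Big\{s:\ \big|\sigma(\phi_{\omega,s}(y))-\sigma(\phi_{\omega,s}(y'))\big|\le d/4\Big\}\,.$$

**Lemma 12.** *For large $d$, the vectors and matrices can be chosen so that:*

*(i) for all $i,i'\in\Omega\sqcup\mathcal X$, at most $\eta|\Sigma|$ seeds $s$ admit an $s'$ with $(i',s')\ne(i,s)$ and $\|w_{i,s}-w_{i',s'}\|\le d/3$;*

*(ii) for all $\omega\in\Omega$ and $\Delta\in V$, the average of $|M_{\omega,s}\Delta|$ over $s$ is at most $2|\Delta|/r$;*

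*(iii) for every section $\sigma$, the average of $\beta(\sigma,\omega)$ over $\omega$ is at most $3\eta$.*

**Proof.** Choose everything independently, with the vectors uniform. For each matrix take i.i.d. rows, equal to a uniformly chosen standard basis vector with probability $1/r$, and zero otherwise. If more than $d/24$ rows are non-zero, replace the matrix by $0$. For large $d$, this replacement has probability at most $\eta$. We show that each property holds with probability tending to $1$.

For (i), fix $i$ and $i'$. Form a graph on the at most $2^{b+1}$ indices $(i,s)$ and $(i',s')$, joining two distinct indices when their vectors are within $d/3$ in $\|\cdot\|$. Each edge has probability at most $2^{b-d/13}$. The edges of any fixed forest occur independently, because the differences along them are independent and uniform. A graph with at least $400$ non-isolated vertices contains a forest with $200$ edges, and this has probability at most

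$$\big(2^{2b+2}\,2^{b-d/13}\big)^{200}\ \le\ 2^{-8d}\,.$$

There are at most $(m+1)^22^{6d}$ pairs $(i,i')$, and $\eta|\Sigma|\ge400$ for large $d$.

For (ii), the triangle inequality reduces us to standard basis vectors $\Delta$. Then $|M_{\omega,s}\Delta|$ lies in $[0,d]$ and has mean at most $1/r$. By Hoeffding's inequality, (ii) fails with probability at most $d\,|\Omega|\exp(-2|\Sigma|/(rd)^2)$, which tends to $0$.

For (iii), first fix $\sigma$, $\omega$, $s$, and $y,y'$ with $|y-y'|>d/4$. Put

$$a=\sigma(\phi_{\omega,s}(y))\,,\qquad a'=\sigma(\phi_{\omega,s}(y'))\,,\qquad e=M_{\omega,s}(y'-y)\,.$$

Then $a'-a-e\in\mathcal C$. If $|a'-a|\le d/4$, this codeword has weight at most $d/4+d/24<d/3$, and so it is zero. In that case $a+e$ lies in the image $\mathcal A$ of $\sigma$, which has density $2^{-b}$.

Now $a$ is uniform on $\mathcal A$ and independent of the matrix. Before the possible replacement of the matrix by $0$, the coordinates of $e$ are i.i.d. Bernoulli$(p)$, with $p=|y-y'|/(dr)\ge1/(4r)$. By (8),

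$$\mathbf P\big(|a'-a|\le d/4\big)\ \le\ 2^{-b/(4r)}+\eta\ \le\ 2\eta\,.$$

Next fix $\sigma$, and one such pair $(y,y')$ for each key. The corresponding $|\Omega||\Sigma|$ events are independent. So the probability that more than a fraction $3\eta$ of them occur is at most $\exp(-2\eta^2|\Omega||\Sigma|)$. There are at most $2^{d2^d+2d|\Omega|}\le2^{3d|\Omega|}$ choices of the section and the pairs. Since $\eta^2|\Sigma|/d\to\infty$, a union bound gives (iii). ∎

From now on we fix such a choice.

**Lemma 13.** *The state space of Example #3 is faithfully $(m,1/(6m))$-pseudo-small.*

**Proof.** Couple the restart decisions so that both copies restart once and then advance $m-1$ times, with probability

$$m^{-1}(1-1/m)^{m-1}\ \ge\ 1/(em)\,.$$

Along this route use the same seeds, keys and erasures for both. If their vectors differ by $\Delta$ in $A_{j-1}$, then their cosets in $B_j$ differ by $M_{\omega,s}\Delta+\mathcal C$. Lift the first to a uniform element $y$ of its coset, and the second to $y+M_{\omega,s}\Delta$. This coupling is faithful.

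Given the route, Lemma 12(ii) shows that the mean number of disagreeing coordinates in $A_L$ is at most $d(2/r)^L$. The probability that any of them is kept in the last step is at most $d(2/r)^L/r=\frac12$. Hence $s_m\ge1/(2em)>1/(6m)$. ∎

**Lemma 14.** *Every update rule for Example #3 has $\mathbf E\,T\ge1/(16m\eta)$.*

**Proof.** Call two states *close* if they are equal, or if they lie in the same layer $A_j$ and their vectors differ in at most $d/4$ coordinates. Apply $F_1,F_2,\ldots$ to two distinct states of $Z$, and let $\zeta\le T$ be the first time at which the two copies are close. Fix $t\ge1$. For each layer, we bound the probability that $\zeta=t$ with both copies in that layer.

*Layer $A_0$.* At time $t-1$ the copies occupy distinct states $x$ and $x'$. The first copy must receive a vector $w_{x,s}$ which is within $d/4$ of some $w_{x',s'}$. By Lemma 12(i), this has probability at most $\eta$.

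*Layer $Z$.* At time $t-1$ both copies are in $A_L$, and their vectors differ in more than $d/4$ coordinates. The first copy must erase all of these. This has probability at most $e^{-d/(4r)}\le\eta$.

*Layer $A_j$, with $j\ge1$.* At time $t-2$ the copies must occupy states $(y,\omega)$ and $(y',\omega')$ of $A_{j-1}$, with $|y-y'|>d/4$. The map $F_t$ determines a section $\sigma$. Namely, for a coset of $B_j$ which $F_t$ advances, take the lift that $F_t$ chooses, and for any other coset take a fixed representative. At time $t-1$ the first copy must occupy a point $\phi_{\omega,s}(y)$ such that

$$\big|\sigma(\phi_{\omega,s}(y))-\sigma(\phi_{\omega',s'}(y'))\big|\le d/4\qquad\text{for some }s'\,.\tag{9}$$

If (9) holds with $(\omega',s')\ne(\omega,s)$, then $\|w_{\omega,s}-w_{\omega',s'}\|\le d/4+2d/24=d/3$. By Lemma 12(i), this accounts for at most a fraction $\eta$ of the seeds $s$. The case $(\omega',s')=(\omega,s)$ accounts for at most a fraction $\beta(\sigma,\omega)$.

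The maps are independent. So, given $F_t$ and $F_1,\ldots,F_{t-2}$, the first copy moves to a point satisfying (9) with probability at most $\eta+\beta(\sigma,\omega)$. This bound does not involve the second copy. Given only $F_t$ and the event that the first copy is in $A_{j-1}$ at time $t-2$, its key $\omega$ is uniform. By Lemma 12(iii), the required probability is at most $4\eta$.

*Layer $B_j$.* At time $t-1$ both copies are in $A_{j-1}$ and are not close. Equality at time $t$ implies (9) for any fixed section. The same argument gives the bound $4\eta$.

Summing over the $m$ layers, $\mathbf P(\zeta=t)\le4m\eta$ for every $t$. Hence $\mathbf P(T>1/(8m\eta))\ge\frac12$. ∎

**Theorem 15.** *Let $m\ge4$ be even, and let $0<\epsilon\le1/(6m)$. There are constants $0<c_1\le c_2<\infty$ such that, for all large $N$,*

$$\exp\big(c_1(\log N)^{1-2/m}\big)\ \le\ \tau_{m,\epsilon}(N)\ \le\ \exp\big(c_2(\log N)^{1-2/m}\big)\,.$$

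**Proof.** The upper bound is Theorem 11. For the lower bound, take the largest $d$ with $m2^{3d}\le N$, and apply Lemmas 13 and 14. Here $\log(1/\eta)=d^{1-2/m}/2000$. ∎

## 7. Proper subsets.

The upper bounds do not need the whole state space to be pseudo-small.

**Proposition 16.** *Let $C\subseteq\mathcal X$ be faithfully $(m,\epsilon)$-pseudo-small, where $\epsilon>0$. Suppose that for some $\ell\ge1$ and $\beta>0$ we have $P^\ell(x,C)\ge\beta$ for all $x\in\mathcal X$. Then $\tau(P)$ is $O(\log^*N)$ if $m=1$, is $O(\log N)$ if $m=2$, and is at most $\exp(O((\log N)^{1-2/m}))$ if $m\ge4$ is even. The constants depend only on $m$, $\epsilon$, $\ell$ and $\beta$.*

**Proof.** For even $m$, the proof of Theorem 11 used pseudo-smallness only through Lemma 8. In that lemma, start the leader in $C$, so that $(\nu\times\nu)(\phi)\ge\epsilon^2$ for every $\nu$ supported on $C$. For any $x$ and $y$, the measures $P^{2\ell+m}(x,\cdot)$ and $P^{2\ell+m}(y,\cdot)$ have a common component on $C$ of mass at least $\beta^2\epsilon$. To see this, couple the copies so that both enter $C$ at time $\ell$, meet $m$ steps later, and are in $C$ after another $\ell$ steps. Hence Lemma 8 holds with $2\ell+m$ updates by $F^{\rm ind}$, and with $\beta^4\epsilon^4/2$ in place of $\epsilon^4/2$. The rest of the proof is unchanged.

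For $m=1$ we may assume $\epsilon<1$. Put $C_0=C$, and $C_i=\{x:\ P^i(x,C)\ge i\beta/\ell\}$ for $1\le i\le\ell$. Then $C_\ell=\mathcal X$. For $x\in C_i$,

$$i\beta/\ell\ \le\ P(x,C_{i-1})+(i-1)\beta/\ell\,.$$

Using one shared coin, we therefore obtain an update rule which maps all of $C_i$ into $C_{i-1}$ with probability at least $\beta/\ell$.

Define the rule $G$ of Proposition 3 on $C$, with $z\in C$, and let other states move independently. Mix $G$, $F^*$ and these $\ell$ rules uniformly. In each block of $\ell+1$ steps, there is a probability bounded away from zero that all occupied states enter $C$ and $G$ is then applied. The same is true with $F^*$ in place of $G$. So each stage in the proof of Proposition 3 takes bounded mean time. ∎

**Remarks.**

(i) We have not determined the order of $\tau_{m,\epsilon}(N)$ for $m=2$ or for odd $m\ge3$. For $m=2$ and $0<\epsilon<1$ it lies between constant multiples of $\log^*N$ and $\log N$. For odd $m$, monotonicity places it between the bounds for $m-1$ and $m+1$. Nor do we know whether the lower bound in Theorem 15 persists for $\epsilon$ close to $1$.

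(ii) The upper bounds count updates. They do not assert that the rules can be evaluated, or their coalescence detected, in time polylogarithmic in $N$.

## APPENDIX: Gluing pairwise couplings along a forest.

This is the usual gluing of couplings, carried out one step at a time. For each $i\ge1$ and each pair $(x,y)$, choose an optimal coupling $q_i(x,y)$ in (1). For $x=y$ use the identical coupling. For $x\ne y$, let $q_i(y,x)$ be $q_i(x,y)$ with its coordinates exchanged.

Fix a horizon $j$ and a possible path $\omega$ of the chain. A copy $\omega'$, with a given starting point, *follows* $\omega$ if it is generated in this way. For $t=0,\ldots,j-1$:

1. Take the coupling $q_{j-t}(\omega(t),\omega'(t))$, and condition its first coordinate to equal $\omega(t+1)$.
2. Draw $\omega'(t+1)$ from the resulting law of the second coordinate, using fresh randomness.

Now place copies at the vertices of a finite rooted forest. Let the roots run independently, and let every other copy follow its parent. The construction has three properties.

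(I) Given the joint past, each copy moves according to $P$. Indeed, the past of the forest up to time $t$ does not involve the roots' later moves, so the claim holds for the roots. If it holds for a parent, then the parent and its child move jointly according to $q_{j-t}$, so it holds for the child.

(II) A parent from $x$ and its child from $y$ move jointly by $q_j,q_{j-1},\ldots,q_1$. They therefore agree at time $j$ with probability $s_j(x,y)$. By the symmetry of the $q_i$, their joint law is the same if their roles are exchanged.

(III) By (I), any two copies in the forest are faithfully coupled. Given the history up to time $1$, their probability of agreeing at time $j$ is thus at most the value of $s_{j-1}$ at their current positions. Taking expectations gives (5).
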